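# Tracking Synchronous SGD on Convex Losses under Latency and Bandwidth Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $J$ workers receives a private stream of $N$ convex, $L$-smooth losses on $\mathbb R^D$ with gradients bounded by $G$. We ask how closely a worker can follow, in real time, the iterates that synchronous SGD with stepsize $\gamma$ would produce. The streams are worst-case and local computation is free.

If links carry $D\operatorname{polylog}N$ bits per step and $\gamma L\le1/6$, the minimax error of a worker is $\tilde\Theta(\gamma G\bar t)$, where $\bar t$ is its *mean* latency to the workers. This holds for every latency metric bounded by $N$. If links carry $D/d$ bits per step, then for fixed $J$ and $8000J\le d\le N\le D$ the minimax error over all protocols is
$$\tilde\Theta\Big(\gamma G\big[\bar t+d+\sqrt{Nd}\,\min\{1,\gamma Ld\}\big]\Big).$$
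At a fixed stepsize, the error due to latency thus grows at most polylogarithmically with $N$, while the error due to limited bandwidth grows like $\sqrt N$.

## 1 INTUITIONS

### 1.1 CONNECTION TO DELAYED AND TEMPORALLY SPARSE UPDATES

The theory of training over slow networks mostly measures the objective gap or the gradient norm (Woodworth et al., 2018; 2021; Yu et al., 2019; Tyurin & Richtárik, 2024; Tyurin, 2026). The manuscript we start from, [S], analyzes two methods in this way. Its Delayed Update, which also appears in Zhu et al. (2021), tolerates a latency of $\tau$ steps. Its Temporally Sparse Update saves bandwidth by communicating once every $\tau$ steps. The two analyses coincide: workers stay within $2\gamma G\tau$ of their own average, and the rate of synchronous SGD (SSGD) survives for $\tau\lesssim N^{1/4}$ at fixed $J$.

Equal rates do not imply equal models, because the average itself can drift away from the SSGD iterate. We study the distance to that iterate. It controls every Lipschitz statistic of the model, including a Lipschitz test loss under any distribution. By this measure, latency and bandwidth behave differently.

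| Method | Worst-case error divided by $\gamma G$ | Conditions |
|---|---|---|
| Either update of [S] | $\Theta\big(\sqrt{N\tau\min\{1,\gamma L\tau\}}\big)$ | fixed $J$, $D\ge2$, $\frac1N\le\gamma L\le1$, $3\le\tau\le\frac N2$ |
| Best protocol, $D\operatorname{polylog}N$ bits per step | $\tilde\Theta(\bar t)$ | any $J$, $\gamma L\le\frac16$ |
| Best protocol, $D/d$ bits per step | $\tilde\Theta\big(\bar t+d+\sqrt{Nd}\min\{1,\gamma Ld\}\big)$ | fixed $J$, $8000J\le d\le N\le D$ |

The gradients that cannot yet have reached a worker already account for an error of $\gamma G\bar t$. The second row says that, up to logarithms, latency costs nothing more. The third row covers every form of compression and interaction, and shows that the two costs add. At the stepsize of [S], the error vanishes up to delay or sparsity $N^{1/4}$ for the existing updates. The optimal thresholds are $N^{1/2}$ for latency and $N^{1/3}$ for sparsity (Corollary 2.9.1).

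These results have three limitations.

- We assume convex losses with bounded gradients, whereas [S] allows non-convex ones. Under limited bandwidth, convexity cannot simply be dropped (Corollary 2.9.2).
- Local computation and memory are not charged. Our protocol revisits old losses and computes proximal points of them.
- The upper bounds hold for all streams, hence for any sampling scheme. The lower bounds use streams that are not i.i.d.

### 1.2 CONNECTION TO VARIANCE REDUCTION AND PARALLEL-IN-TIME METHODS

[S] interprets its correction as a form of SVRG (Johnson & Zhang, 2013). We apply variance reduction to whole stretches of the past trajectory.

Suppose all latencies equal $t$, and we spend time $T$ recomputing a stretch of length $T$. This allows about $T/t$ round trips. Smoothing each scaled local loss to curvature $1/b$ moves the trajectory by about $\gamma G\sqrt{Tb}$. An accelerated method recovers the smoothed trajectory in about $\sqrt{T/b}$ round trips. The choice $b=t^2/T$ gives error $\gamma Gt$ for every $T$, and logarithmically many stretches cover the whole past. Smoothing distant workers more heavily replaces $t$ by the mean latency.

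Solving for a trajectory all at once is the idea behind parareal (Lions et al., 2001), Picard methods (Anari et al., 2024; Zhou & Sugiyama, 2025), and the methods of Gonzalez et al. (2025) and Araújo et al. (2026). The guarantees for Picard iteration use order $\gamma L$ rounds per step, so they keep pace with the stream only when $\gamma Lt\lesssim1$. For products of linear positive contractions, a square-root speedup appears in [Q].

We also borrow the following ideas.

- Acceleration in the presence of a monotone operator is from Chen et al. (2017).
- Negative momentum is from Allen-Zhu (2017), and nested snapshots are from Zhou et al. (2018).
- Updating summands at different rates follows Lan & Ouyang (2022) and Zhang & Jaillet (2025).
- Smoothing followed by acceleration follows Nesterov (2005) and Scaman et al. (2018).
- Lemma 2.5 is a relative of the randomized midpoint method (Shen & Lee, 2019), and our checkpoints follow Bentley & Saxe (1980).
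- The bandwidth lower bound stores errors in fresh coordinates, as in Bassily et al. (2020), and uses an information argument in the style of Bar-Yossef et al. (2004).

## 2 THEORETICAL JUSTIFICATION

Let $J,N\ge2$. At time $n\in\{0,\dots,N-1\}$, worker $j$ receives a loss $F_{n,j}:\mathbb R^D\to\mathbb R$. Write $\operatorname{avg}_j$ for $\frac1J\sum_j$, and set
$$\varphi_{n,j}=\gamma F_{n,j},\qquad a=\gamma L,\qquad s=\gamma G .$$
The *trajectory* of a family of losses from a given start is defined by
$$w_{n+1}=w_n-\operatorname{avg}_j\nabla\varphi_{n,j}(w_n).\tag{SSGD}$$
The target is the trajectory from $w_0=0$.

**Assumption 1** (Losses). *Every $F_{n,j}$ is convex, with an $L$-Lipschitz gradient of Euclidean norm at most $G$.*

**Assumption 2** (Network). *At every time, each worker $j$ sends $B\ge1$ bits to each other worker $i$, and they arrive $t_{ij}$ steps later. The integers $t_{ij}\le N$ form a metric.*

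Put $d=D/B$ and $\bar t_i=\operatorname{avg}_jt_{ij}\ge1/2$. A protocol knows all these parameters and may use shared random coins and arbitrary local computation. Worker $i$ computes an estimate $\hat w_{n,i}$ from the losses and bits it received before time $n$. Its *tracking error* is
$$\mathcal E_i=\sup_{\text{losses}}\ \max_{n\le N}\ \big(\mathbb E|\hat w_{n,i}-w_n|^2\big)^{1/2}.$$

The symbol $\tilde O$ hides $C\log^CN$, and $\operatorname{poly}(N)$ means $N^C$, for absolute constants $C$. Positive constants $c_J,C_J$ depend only on $J$.

We use two standard facts. First, a convex $a$-smooth function satisfies
$$\varphi(y)+\nabla\varphi(y)\cdot(x-y)\le\varphi(x)-\tfrac1{2a}|\nabla\varphi(x)-\nabla\varphi(y)|^2.\tag{1}$$
In particular, $(\nabla\varphi(x)-\nabla\varphi(y))\cdot(x-y)\ge|\nabla\varphi(x)-\nabla\varphi(y)|^2/a$.

Second, the Moreau envelope $M_b\varphi(x)=\min_y\{\varphi(y)+|x-y|^2/(2b)\}$ of a convex function is convex and $1/b$-smooth. It inherits any Lipschitz or smoothness bound of $\varphi$, and
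$$\nabla M_b\varphi(x)=g\iff g\in\partial\varphi(x-bg).\tag{2}$$

**Lemma 2.1.** *Let $u$ be a trajectory, and let $x_{n+1}=x_n-\operatorname{avg}_j\nabla\varphi_{n,j}(y_{n,j})$ with $|y_{n,j}-x_n|\le\rho_j$. In one step, $|x_n-u_n|^2$ increases by at most $4s\operatorname{avg}_j\rho_j+4s^2$. If $a\le1$, it increases by at most $\operatorname{avg}_j\min\{4s\rho_j,a\rho_j^2\}$.*

*Proof.* Let $\delta_j=\nabla\varphi_{n,j}(y_{n,j})-\nabla\varphi_{n,j}(u_n)$. Then $|\delta_j|\le2s$ and $\delta_j\cdot(x_n-u_n)\ge|\delta_j|^2/a-\rho_j|\delta_j|$. The increase is therefore at most
$$\operatorname{avg}_j\big[(1-2/a)|\delta_j|^2+2\rho_j|\delta_j|\big].$$
This gives the first claim. For the second, use $1-2/a\le-1/a$ and maximize over $|\delta_j|\le 2s$. □

### 2.1 PROOF OF THE TRACKING ERROR OF THE EXISTING UPDATES

Up to a shift of indices by one, both algorithms of [S] can be written as
$$\hat w_{n,j}=-\sum_{k<\pi(n)}\operatorname{avg}_{j'}g_{k,j'}-\sum_{\pi(n)\le k<n}g_{k,j},\qquad g_{k,j}=\nabla\varphi_{k,j}(\hat w_{k,j}).$$
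The Delayed Update has $\pi(n)=\max\{0,n-\tau\}$. The Temporally Sparse Update has $\pi(n)=\tau\lfloor n/\tau\rfloor$.

**Theorem 2.2.** *Under Assumption 1, let $D\ge2$, $1/N\le\gamma L\le1$ and $3\le\tau\le N/2$. For both updates and every $i$,*
$$c_J\le\frac{\mathcal E_i}{\gamma G\sqrt{N\tau\min\{1,\gamma L\tau\}}}\le5 .$$

*Proof.* Every worker is within $2s\tau$ of the workers' average. Lemma 2.1 with $\rho_j=2s\tau$ bounds the squared distance from this average to $w_n$ by $8s^2N\tau\min\{1,a\tau\}$. Since $\tau^2\le N\tau\min\{1,a\tau\}$, the upper bound follows.

For the lower bound, and again in Section 2.4, we use the following parameters for an integer $m\ge1$:
$$s'=\frac sJ,\qquad a'=\frac{\min\{a,1\}}J,\qquad R=ms',\qquad\kappa=\frac{s'\min\{1,a'm\}}{12}.\tag{3}$$
They satisfy $m\kappa\le R/12$ and $\kappa/a'\le R/12$. We say that a worker *applies* $\psi$ when its scaled loss is $J\psi$ and all other losses are zero. This is admissible if $\psi$ is convex, $a'$-smooth and $s'$-Lipschitz. By applying linear losses, a worker can translate the iterate by any vector of length at most $R$ in $m$ steps.

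Take $m=\lfloor\tau/3\rfloor$, $K=\lfloor N/(2\tau)\rfloor$ and $\eta^2=\min\{1,R/(4Km\kappa)\}$. Block $k=0,\dots,K-1$ has length $2\tau$. It begins with three phases of $m$ steps, where $\epsilon=(-1)^k$ and $v=\epsilon e_1+\eta e_2$.

1. Worker 1 translates by $\epsilon Re_1$.
2. Worker 2 applies $M_{1/a'}\big(\kappa\max\{0,v\cdot x\}\big)$.
3. Worker 1 translates by $-\epsilon(R-m\kappa)e_1$.

All remaining losses are zero. By (2), the gradient in phase 2 is $0$ when $v\cdot x\le0$, and is $\kappa v$ when $v\cdot x\ge R/6$.

Along SSGD, induction gives $v\cdot x\ge R-m\kappa-Km\kappa\eta^2\ge R/6$ throughout phase 2. The first coordinate therefore returns to zero after each block, and the second ends at $-Km\kappa\eta$.

Under either update, worker 2 does not see the translation during phase 2. By induction, each block starts at the common point $0$ for even $k$ and $m\kappa e_1$ for odd $k$. There $v\cdot x\le0$, so all gradients of worker 2 vanish and the second coordinate stays zero.

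The error is thus at least $\min\{Km\kappa,\frac12\sqrt{Km\kappa R}\}$. We have $Km=\Omega(N)$, and $aN\ge1$ gives $Km\kappa\ge c_JR$. Hence the error is at least $c_J\sqrt{N\kappa R}$, which is the claim. □

### 2.2 PROOF OF THE CONVERGENCE OF THE REPLAY ALGORITHM

This subsection builds a subroutine. One worker $i$, the *hub*, knows a start $u_0$ with $|u_0|\le sN$. It wants the trajectory $u_0,\dots,u_K$ of losses $\psi_{n,j}$ that the workers already hold.

The subroutine runs in *ticks*, each lasting at least one time step. The load of a tick is the largest number of vectors sent on one link during it. The *volume* is the sum of the loads.

Let $Q\le N$ and $P_j\ge2(t_{ij}+1)$ be powers of two, and let $K\le\operatorname{poly}(N)$. Workers with $P_j>Q$ have zero losses and $a_j=0$. The other workers have convex $a_j$-smooth losses, with $0<a_j\le1/6$ and gradients bounded by $\operatorname{poly}(N)s$. We require
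$$K\operatorname{avg}_ja_jP_j^2\le Q^2/4,\qquad Q\le KP_j\ \text{ for all }j.\tag{4}$$

A *class* $c$ consists of the workers with a common value $P_j=P\le Q$. Define
$$\psi_{n,c}=\frac1J\sum_{j\in c}\psi_{n,j},\qquad a_c=\frac1J\sum_{j\in c}a_j,\qquad\theta=\frac PQ=2^{-m},\qquad\lambda=2\theta a_c,$$
and put $\psi_{K,c}=0$. We attach the index $c$ to class quantities only when needed. A *path* is a sequence $x=(x_0,\dots,x_K)$ with $x_0=u_0$.

**Replay Algorithm** (one epoch)

The input is a path $x^{\rm in}$ and a path $z^{\rm in}_c$ for each class. The epoch has $T_0=2Q(1+\log_2Q)$ ticks, and the hub computes one path $x$ per tick. Each class divides the ticks into periods $r=0,1,\dots$ of length $P$. Let $\bar x(r)$ be the mean of $x$ over period $r$. For $r<0$, put $\bar x(r)=x^{\rm in}$ and $z(r)=z^{\rm in}_c$.

1. For each class, each $n$ and each $0\le l<m$, draw an independent Bernoulli coin $\beta_n^l$ of mean $p_l=2^{l-m}$. Keep these coins for the whole epoch.
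2. **For** period $r$ of a class, put $v=\bar x(r-2)$. For $1\le l\le m$ and $q=\lfloor r/2^l\rfloor$, let $y^l$ be the mean of $z(k)$ over $(q-1)2^l-1\le k\le q2^l-2$. Put
$$y^0=\theta v+\sum_{l=1}^m2^{-l}y^l,$$
$$\hat g_n=\nabla\psi_{n,c}(y_n^m)+\sum_{l=0}^{m-1}\frac{\beta_n^l}{p_l}\big(\nabla\psi_{n,c}(y_n^l)-\nabla\psi_{n,c}(y_n^{l+1})\big).$$
When the period ends, set $z(r)=y^0+\theta(\bar x(r)-v)$.
3. **For** each tick, using the current $\hat g$ and $v$ of every class, compute
$$x_{n+1}=x_n-\sum_c\big[\hat g_{c,n}+\lambda_c(x_n-v_{c,n})\big].\tag{5}$$
4. **Output** the mean of $x$ over all ticks and, for each class, the mean of $z(r)$ over all periods.

The points $y^l$ of period $r$ are known when period $r-2$ ends. The hub sends the required new points in the first tick of period $r-1$, and the workers send their gradients $P/2$ ticks later. Since $P/2\ge t_{ij}+1$, these arrive in time. Each epoch is preceded by $Q$ extra ticks to serve period $0$.

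**Lemma 2.3.** *Under the conditions above, $O(\log N)$ epochs started from constant paths give the hub a path $\tilde u$ with $\sum_n\mathbb E|\tilde u_n-u_n|^2\le s^2$. They take $\tilde O(Q)$ ticks, and each transmitted vector needs $O(D\log N)$ bits. The volume is determined by the coins. For any fixed $C$, it is $\tilde O(K)$ with probability at least $1-N^{-C}$.*

*Proof.* We first assume that vectors are transmitted exactly. Put
$$\langle x,y\rangle=\sum_{n=0}^K\omega_n\,x_n\cdot y_n,\qquad\omega_n=(1+1/K)^{-n},\qquad\mu=\frac1{2K},$$
and let $\|\cdot\|$ be the associated norm. Suppose $e_0=0$ and $e_{n+1}=e_n-V_n$ for $n\le K$. Sum the identity $2V_n\cdot e_n=|e_n|^2-|e_{n+1}|^2+|V_n|^2$ with weights $\omega_n$. Since $\omega_{n-1}-\omega_n=\omega_n/K$,
$$\mu\|e\|^2+\langle V,e\rangle\le\tfrac12\|V\|^2.\tag{6}$$

Define
$$H_c(x)=\sum_n\omega_n\big[\psi_{n,c}(x_n)-\psi_{n,c}(u_n)-\nabla\psi_{n,c}(u_n)\cdot(x_n-u_n)\big].$$
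In the weighted inner product, $H_c$ is convex and $a_c$-smooth, with minimum $0$ at $u$.

*One tick.* Let $g_c=\nabla H_c(y_c^0)$ and $\xi_{c,n}=\hat g_{c,n}-\nabla\psi_{n,c}(y^0_{c,n})$. By (5), inequality (6) applies to $e=x-u$ with
$$V=\sum_c\big[g_c+\xi_c+\lambda_c(x-v_c)\big].$$

Condition on the input of the epoch. By induction, the $n$-th entry of every path depends only on coins with index less than $n$, even though the coins are reused across ticks. Given those coins, the vectors $\xi_{c,n}$ are centered and independent across classes. All cross terms involving $\xi$ therefore have mean zero.

Since $\sum_c(a_c+2\lambda_c)\le5/6$, Cauchy–Schwarz gives
$$\Big\|\sum_c[g_c+\lambda_c(x-v_c)]\Big\|^2\le\sum_c\Big[\frac{\|g_c\|^2}{a_c}+\frac{\lambda_c}2\|x-v_c\|^2\Big].$$
Expanding $\langle x-v_c,x-u\rangle$ in (6), we obtain
$$\mathbb E\Big[\mu\|x-u\|^2+\sum_c\frac{\lambda_c}2\big(\|x-u\|^2-\|v_c-u\|^2\big)+\sum_cA_c\Big]\le0,\tag{7}$$
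where
$$A_c=\langle g_c,x-u\rangle+\frac{\lambda_c}4\|x-v_c\|^2-\frac{\|g_c\|^2}{2a_c}-\frac{\|\xi_c\|^2}2 .$$

*One period.* Fix a class and let $\delta_l=\|\nabla H(y^l)-g\|$, so that $\delta_0=0$. Independence of the coins gives
$$\mathbb E\|\xi\|^2\le\sum_{l=0}^{m-1}2^{m-l}\,\mathbb E\big[2\delta_l^2+2\delta_{l+1}^2\big]\le\frac6\theta\sum_{l=1}^m2^{-l}\,\mathbb E\delta_l^2 .\tag{8}$$

We have $z=\theta\bar x+\sum_{l\ge1}2^{-l}y^l$, and these weights sum to one. Apply smoothness at $y^0$, and then (1) at $u$ and at each $y^l$:
$$\begin{aligned}H(z)&\le H(y^0)+\langle g,z-y^0\rangle+\frac{a_c\theta^2}2\|\bar x-v\|^2\\&\le\theta\Big[\langle g,\bar x-u\rangle-\frac{\|g\|^2}{2a_c}+\frac\lambda4\|\bar x-v\|^2\Big]+\sum_{l=1}^m2^{-l}\Big[H(y^l)-\frac{\delta_l^2}{2a_c}\Big].\end{aligned}$$
Now use (8), $1/(2a_c)\ge3$, Jensen's inequality and $P/\theta=Q$. This gives
$$\mathbb E\sum_{\text{ticks of period }r}A_c\ \ge\ Q\,\mathbb E\Big[H(z(r))-\sum_{l=1}^m2^{-l}H(y^l(r))\Big].\tag{9}$$

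*One epoch.* The number of periods is a multiple of $2^m$. Convexity and $H\ge0$ give
$$\sum_rH(y^l(r))\le(2^l+1)H(z^{\rm in})+\sum_rH(z(r)).$$
Hence the right side of (9), summed over $r$, is at least
$$T_0\,\mathbb EH(z^{\rm out})-Q(m+1)H(z^{\rm in}).$$
Since $v=\bar x(r-2)$, convexity also gives
$$\sum_{\rm ticks}\frac\lambda2\big(\|x-u\|^2-\|v-u\|^2\big)\ge-\lambda P\|x^{\rm in}-u\|^2 .$$
By (4), $\sum_c\lambda_cP_c=\frac2Q\sum_ca_cP_c^2\le\mu Q$.

Let $\Phi=\mu\|x-u\|^2+\sum_cH_c(z_c)$. Summing (7) over the ticks yields
$$\mathbb E\,\Phi^{\rm out}\le\frac{Q(1+\log_2Q)}{T_0}\,\Phi^{\rm in}=\tfrac12\Phi^{\rm in}.\tag{10}$$
Initially $\Phi\le\operatorname{poly}(N)s^2$, and $\omega_n\ge1/3$. So $O(\log N)$ epochs reach the stated accuracy.

*Rounding.* Since $\sum_c\lambda_c\le1$, the right side of (5) is a convex combination of earlier points plus a vector of norm at most $\operatorname{poly}(N)s$. The paths $v,y^l,z$ are convex combinations of earlier paths. Thus all messages lie in a ball of radius $\operatorname{poly}(N)s$.

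Round each message to an $\eta s$-net of this ball, where $\eta\le1$. The radius bound and the dependence on the coins are unaffected. Rounding adds a term of norm at most $\operatorname{poly}(N)\eta s$ to $V$, and hence at most $\operatorname{poly}(N)\eta s^2$ to (7) and (10). Taking $\eta=1/\operatorname{poly}(N)$ preserves the conclusion. Such a net has $2^{O(D\log N)}$ points.

*Volume.* The path $y^l$ takes $T_0/(Qp_l)$ successive values per epoch, where $p_m=1$. Its $n$-th entry is queried only if $l=m$, $\beta_n^l=1$ or $\beta_n^{l-1}=1$. By Chernoff's bound, with the stated probability there are $O(p_lK+\log N)$ such entries for every level, class and epoch. By (4), $1/p_l\le Q/P\le K$. Each level therefore contributes $\tilde O(K)$ per class and epoch, and there are $O(\log^3N)$ such contributions. □

### 2.3 PROOF OF THE ERROR BOUND FOR THE TRACKING ALGORITHM

Each worker is the hub of its own copy of the following algorithm. A *job with budget $T$* receives a start point and a window of at most $3T$ past steps. Within $T$ time steps it estimates the end of the trajectory through that window. Lemma 2.6 constructs these jobs.

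**Tracking Algorithm**

1. For $0\le k\le\log_2N$, keep a checkpoint $(k,n)$ at each multiple $n$ of $2^k$. Any checkpoint with $n=0$ has value $0$.
2. **For** each checkpoint $(k,n)$ with $n>0$:
   - Let $n'$ be the largest multiple of $2^{k+1}$ in $[0,n-2^{k+1}]$, or $0$ if there is none.
   - At time $n$, start a job with budget $2^k$ on the window $[n',n)$, from the value of checkpoint $(k+1,n')$.
   - Project the result onto the ball of radius $sN$ about the origin, and store it.
3. **Output** checkpoint $(0,n-1)$ as $\hat w_{n,i}$ for $n\ge1$, and put $\hat w_{0,i}=0$.

The parent checkpoint is ready by time $n$, and $n-n'\le3\cdot2^k$. Each level runs one job at a time, so a link serves $O(\log N)$ jobs at once. They use it in round robin. A tick of load $M$ then takes $\tilde O(1+Md)$ time steps.

The next lemma enforces condition (4), at a cost governed by $\bar P=\operatorname{avg}_jP_j$.

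**Lemma 2.4.** *Consider at most $W$ steps of convex $\alpha$-smooth losses, with $\alpha\le1$ and gradients bounded by $S$. Replace the losses of worker $j$ by zero if $P_j>Q$, and otherwise by their envelopes with parameter*
$$b_j=4WP_j\bar P/Q^2 .$$
*The new smoothness constants, $a_j=0$ and $a_j=\min\{\alpha,1/b_j\}$ respectively, satisfy $W\operatorname{avg}_ja_jP_j^2\le Q^2/4$. The end of the trajectory moves by at most $5SW\bar P/Q$.*

*Proof.* The first claim follows from $a_j\le1/b_j$.

At most a fraction $\bar P/Q$ of the workers is removed. Gradient steps are nonexpansive for $\alpha\le1$, so the removal moves the end by at most $SW\bar P/Q$.

By (2), smoothing shifts the evaluation points of worker $j$ by at most $b_jS$. Lemma 2.1 bounds the further movement by $(4S^2W\operatorname{avg}_jb_j)^{1/2}=4SW\bar P/Q$. □

The next lemma saves bandwidth when steps are small. Let $\varphi_0,\dots,\varphi_{\Lambda-1}$ be convex and $a$-smooth, with gradients bounded by $s$ and trajectory $u$. Divide the steps into blocks of length $h$, the last possibly shorter, where $h,\Lambda\le N$.

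Given anchors $\hat x_n$ that are constant on blocks, a *pass* draws fresh independent Bernoulli coins $\beta_n$ of mean $1/h$. It defines $x_0=u_0$ and
$$x_{n+1}=x_n-\nabla\varphi_n(\hat x_n)-h\beta_n\big(\nabla\varphi_n(x_n)-\nabla\varphi_n(\hat x_n)\big).\tag{11}$$
The first anchors equal $u_0$. The next anchor of a block is any estimate of $x$ at the first index of that block with root-mean-square error at most $2s$.

**Lemma 2.5.** *If $ah\le1/8$, then after $O(\log N)$ passes,*
$$\mathbb E|x_\Lambda-u_\Lambda|^2\le200a^2s^2h^3\Lambda+2s^2 .$$

*Proof.* Put
$$\mathcal A=\sum_n\mathbb E|\nabla\varphi_n(x_n)-\nabla\varphi_n(u_n)|^2,\qquad\mathcal B=\sum_n\mathbb E|\nabla\varphi_n(\hat x_n)-\nabla\varphi_n(u_n)|^2 .$$
The increment of $x-u$ has conditional mean $\nabla\varphi_n(u_n)-\nabla\varphi_n(x_n)$. The second moments of the increments sum to at most $2h(\mathcal A+\mathcal B)$. Expanding the squared distance and using (1) gives
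$$\mathbb E|x_\Lambda-u_\Lambda|^2+(2/a-2h)\mathcal A\le2h\mathcal B .\tag{12}$$
In particular, $\mathcal A\le2ah\mathcal B$.

An increment of $x$ has conditional mean of norm at most $s$, and conditional variance at most $4hs^2$. So the root-mean-square distance from $x_n$ to its next anchor is at most $sh+2sh+2s\le5sh$. Therefore
$$\mathcal B^{\rm next}\le2\mathcal A+50a^2s^2h^2\Lambda\le\mathcal B/2+50a^2s^2h^2\Lambda .$$
Initially $\mathcal B\le4s^2\Lambda$. After $O(\log N)$ passes, $\mathcal B\le100a^2s^2h^2\Lambda+s^2/h$, and (12) gives the claim. □

**Lemma 2.6.** *There is $\ell=\tilde O(1)$ with the following property. Put $h=\lceil2\ell d\rceil$. For every budget $T\le N$ and every start of norm at most $sN$, a job at hub $i$ achieves root-mean-square error*
$$\tilde O\big(s(\bar t_i+h)\big)+O\big(s\sqrt{Nh}\min\{1,ah\}\big).$$
*The last term is absent if $h=1$ and $a\le1/6$.*

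*Proof.* Let $\Lambda\le3T$ be the window length. If $T<\max\{2\ell,h\}$, return the start, with error at most $3sT=\tilde O(sh)$. Otherwise choose:

- $Q$ as the largest power of two that is at most $T/(2\ell)$;
- $P_j$ as the least power of two that is at least $2(t_{ij}+h)$;
- $K=\lceil C(T/h)\log N\rceil$, for a large constant $C$.

Then $Q\le KP_j$ and $\bar P\le4(\bar t_i+h)$. Every call to Replay is padded with zero losses to exactly $K$ steps.

*Case 1: $h=1$ and $a\le1/6$.* Apply Lemma 2.4 with $W=K$ and $S=s$, and call Replay.

*Case 2: Case 1 fails and $ah>1/8$.* Each worker sums its losses over each block of $h$ steps and takes the envelope $M_6$ of the sum. The new losses are $1/6$-smooth, with gradients bounded by $sh$.

By (2), one step on the new losses equals one block of original steps in which each worker evaluates all its gradients at one point. That point is within $6sh$ of the start of the block. Lemma 2.1 with $\rho_j=7sh$ shows that the end moves by at most $s\sqrt{32h\Lambda}$. Now apply Lemma 2.4 with $W=K$ and $S=sh$, and call Replay.

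*Case 3: Case 1 fails and $ah\le1/8$.* Apply Lemma 2.4 with $W=Kh$ and $S=s$. Denote the modified losses again by $\varphi_{n,j}$, and run the passes of Lemma 2.5 on their averages.

To implement a pass, mark the block starts and the indices with $\beta_n=1$. Let $n$ be marked, and let $n'$ be the next marked index or $\Lambda$. From $n$ to $n'$, recursion (11) is a single averaged gradient step on the losses
$$\psi_j(x)=h\beta_n\varphi_{n,j}(x)+x\cdot\Big(\sum_{k=n}^{n'-1}\nabla\varphi_{k,j}(\hat x_k)-h\beta_n\nabla\varphi_{n,j}(\hat x_n)\Big).$$
Worker $j$ can form $\psi_j$ from the anchors. It is convex and $ha_j$-smooth, with $ha_j\le1/8$, and (4) holds because $W=Kh$.

If at most $K$ indices are marked, Replay estimates $x$ at the marked indices and at $\Lambda$. The hub rounds the new anchors to within $s$ and sends them to the participating workers. This takes $O(Q)$ ticks and volume at most $K$.

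*Error.* In all three cases $SW=sKh=\tilde O(sT)$ and $Q\ge T/(4\ell)$. Lemma 2.4 therefore contributes $\tilde O(s\bar P)$. Replay contributes at most $s$. The remaining errors in Cases 2 and 3 are $O(s+s\sqrt{Nh}\min\{1,ah\})$.

*Time.* With probability at least $1-N^{-2}$, no pass marks more than $K$ indices and every call to Replay has volume $\tilde O(K)$. This event can be checked in advance from the shared coins. If it fails, the job returns the start, which adds at most $s^2$ to the mean squared error. If it holds, the job agrees with an ideal run that has no deadline and solves oversized passes exactly. The error bounds above apply to that run.

On the good event, the job takes $\tilde O(Q+Td/h)$ time steps. The hidden factor is uniform over $Q\le N$ and $h\le T\le N$. Take $\ell\ge1$ to be this factor. The choices of $Q$ and $h$ then make the time at most $T$. □

**Theorem 2.7.** *Under Assumptions 1 and 2, the Tracking Algorithm has the following guarantees for all workers $i$ simultaneously. The constants do not depend on $J$ or $D$.*

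1. *If $d\ge1$, then for every stepsize,*
$$\mathcal E_i\le\tilde O\Big(\gamma G\big[\bar t_i+d+\sqrt{Nd}\min\{1,\gamma Ld\}\big]\Big).$$
2. *There is an absolute constant $C$ such that, if $B\ge CD\log_2^CN$ and $\gamma L\le1/6$, then*
$$\mathcal E_i\le\tilde O(\gamma G\,\bar t_i).$$

*Proof.* Apply Lemma 2.1 with $\rho_j=0$ to two trajectories through the same window. Their distance does not grow if $a\le1$, and grows by at most $2s\sqrt N$ otherwise. Projection does not increase the distance to $w_n$, because $|w_n|\le sN$.

By Minkowski's inequality, the error of a checkpoint exceeds that of its parent by at most the error of one job, plus $2s\sqrt N$ if $a>1$. A checkpoint has $O(\log N)$ ancestors, and $|w_n-w_{n-1}|\le s$.

In part 1, $h=\tilde O(d)$, and the term $2s\sqrt N$ is absorbed when $a>1$. In part 2, $h=1\le2\bar t_i$. Lemma 2.6 gives both bounds. □

### 2.4 PROOF OF THE LOWER BOUNDS

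The bandwidth bound rests on a communication problem in which one party holds addresses and the other holds tables.

**Lemma 2.8.** *Let $\mathcal C$ be a finite set with $\nu=\ln|\mathcal C|\ge500$. One party holds $v_1,\dots,v_K\in\mathcal C$, and the other holds tables $b_1,\dots,b_K:\mathcal C\to\{\pm1\}$. All addresses and entries are independent and uniform. Let $\Pi$ be the transcript of a deterministic protocol with a fixed length of at most $K\nu/10$ bits. Any guesses of $b_1(v_1),\dots,b_K(v_K)$ determined by $\Pi$ contain at least $K/4$ mistakes in expectation.*

*Proof.* Let $\mu_k(v)=\mathbb E[b_k(v)\mid\Pi]$, and measure information in nats. Independence and Pinsker's inequality give
$$\sum_{k,v}\tfrac12\mathbb E\mu_k(v)^2\le I(b;\Pi)\le\frac{K\nu}{10},\qquad\sum_kI(v_k;\Pi)\le\frac{K\nu}{10}.$$

Call $v$ *exposed* in table $k$ if $|\mu_k(v)|\ge1/4$, and choose $k$ uniformly. By the first inequality, a uniform address independent of $\Pi$ is exposed with probability at most $3.2\,\nu e^{-\nu}\le e^{-\nu/2}$.

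Let $p$ be the probability that $v_k$ is exposed. Data processing and the second inequality give $p\nu/2-\ln2\le\nu/10$. Hence $p\le1/4$.

The inputs that produce a given transcript form a rectangle, so addresses and tables remain independent given $\Pi$. For guesses $o_k$, this yields
$$\mathbb E[o_kb_k(v_k)]=\mathbb E[o_k\mu_k(v_k)]\le p+\tfrac14\le\tfrac12 .$$
A guess is therefore wrong with probability at least $1/4$. □

**Theorem 2.9.** *Under Assumptions 1 and 2, every protocol has $\mathcal E_i\ge\gamma G\,\bar t_i$ for every $i$. If in addition $8000J\le d\le N\le D$, then*
$$\mathcal E_i\ge c_J\,\gamma G\big[\bar t_i+d+\sqrt{Nd}\min\{1,\gamma Ld\}\big].$$

*Proof.* We prove the three terms separately, each at time $N$.

*The latency term.* Fix a sign $\epsilon$. Give worker $j$ the scaled loss $\epsilon s\,e_1\cdot x$ during its last $t_{ij}$ steps, and zero before. Then $w_N=-\epsilon s\bar t_ie_1$. By the triangle inequality, nothing that depends on $\epsilon$ reaches worker $i$ before time $N$. For one of the two signs, the error is at least $s\bar t_i$.

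For the other two terms, use (3) with $m=\lfloor d/(8000J)\rfloor\ge1$. Let $\mathcal C$ be a maximal set of unit vectors in a subspace of dimension $D'=\lceil D/2\rceil$, with pairwise inner products at most $1/2$. The caps $\{x:x\cdot v\ge1/2\}$, $v\in\mathcal C$, cover the unit sphere of that subspace. Each has normalized measure at most $e^{-D'/8}$ (Ball, 1997, Lemma 2.2). Hence $\nu=\ln|\mathcal C|\ge D/16\ge500$. We use random losses, so we may fix the coins of the protocol.

*The term $d$.* During the last $m$ steps, a worker $j\ne i$ translates by $Rv$, with $v$ uniform in $\mathcal C$. All earlier losses are zero. At most $JBm\le D/8000$ bits that can depend on $v$ reach worker $i$, so its output takes at most $|\mathcal C|/2$ values. Points of $R\,\mathcal C$ are at distance at least $R$ from each other. With probability at least $1/2$, the error is therefore at least $R/2\ge c_Jsd$.

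*The accumulating term.* Put $K=\lfloor N/(6m)\rfloor\ge N/(12m)$. Since $D\ge N$, there are orthonormal vectors $f_1,\dots,f_K$ orthogonal to $\mathcal C$. Give the random addresses of Lemma 2.8 to a worker $j\ne i$, and the random tables to worker $i$. Define the unit vectors
$$q_{k,v}=\big(v+b_k(v)f_k\big)/\sqrt2 .$$
For $k=1,\dots,K$, run three phases of $m$ steps.

1. Worker $j$ translates by $Rv_k$.
2. Worker $i$ applies $M_{1/a'}\big(\kappa\max_{v\in\mathcal C}q_{k,v}\cdot x\big)$.
3. Worker $j$ translates by $-(R-m\kappa/\sqrt2)v_k$.

All later losses are zero. Each worker's losses depend only on its own input.

For $v\ne v_k$ and $0\le\rho\le R/6$,
$$(q_{k,v_k}-q_{k,v})\cdot(Rv_k-\rho\,q_{k,v_k})\ge\frac R{2\sqrt2}-2\rho>0 .$$
Earlier blocks leave the iterate in the span of $f_1,\dots,f_{k-1}$, which is orthogonal to every $q_{k,v}$. Since $m\kappa+\kappa/a'\le R/6$, equation (2) shows that the gradient equals $\kappa q_{k,v_k}$ throughout phase 2. Phase 3 then cancels the component along $v_k$. Thus
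$$w_N=-\frac{m\kappa}{\sqrt2}\sum_{k=1}^Kb_k(v_k)f_k .\tag{13}$$

Regard worker $i$ as one party and all other workers as the second. Let $\Pi$ consist of all bits on the links of worker $i$, followed by the $K$ signs of $-\hat w_{N,i}\cdot f_k$. Its length is at most
$$2JBN+K\le K(24JBm+1)\le K(0.003D+1)\le K\nu/10 .$$
By Lemma 2.8, at least $K/4$ signs are wrong in expectation. By (13),
$$\mathbb E|\hat w_{N,i}-w_N|^2\ge\frac{K(m\kappa)^2}8\ge c_J\,s^2Nd\min\{1,ad\}^2 .$$
The largest of the three terms is at least a third of their sum. □

Theorems 2.7 and 2.9 together give the minimax errors stated in Section 1.1.

**Corollary 2.9.1.** *Under Assumptions 1 and 2, fix $J,L,G$, take $\gamma=\sqrt J/(L\sqrt N)$, and let $N\le D$ be large.*

1. *For $3\le\tau\le\sqrt N$, both updates of [S] have error $\Theta(\tau/N^{1/4})$.*
2. *For $B\ge CD\log_2^CN$, the minimax error is $\tilde\Theta(\bar t_i/\sqrt N)$.*
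3. *For $8000J\le d\le\sqrt N$, the minimax error is $\tilde\Theta\big((\bar t_i+d^{3/2})/\sqrt N\big)$.*

*Proof.* Substitute $a,s=\Theta(N^{-1/2})$ in Theorems 2.2, 2.7 and 2.9. □

**Corollary 2.9.2.** *Remove convexity from Assumption 1. If $8000J\le d\le N\le D$ and $N\min\{1,\gamma L\}\ge C_J\log N$, then every protocol has $\mathcal E_i\ge c_J\gamma GN$. Always outputting $0$ achieves the same order.*

*Proof.* The construction leading to (13) ends by time $N/2$, at a point of norm at least $s'a'/17$. From then on, let worker $i$ apply the concave loss $-M_{1/a'}(s'|x|)$.

Each step preserves the direction of the iterate. It multiplies the norm by $1+a'$ while the norm is at most $s'/a'$, and adds $s'$ afterwards. The first stage takes at most $1+(2/a')\ln(17/a'^2)\le N/4$ steps, so $|w_N|\ge s'N/4$.

The bound on the transcript is unchanged. A quarter of the signs are still wrong in expectation, and the root-mean-square error is at least $|w_N|/2$. □

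## REFERENCES

[S] Source manuscript, with sections "Intuitions" and "Theoretical Justification", on the Delayed Update and Temporally Sparse Update algorithms.

[Q] Free-reflection quantum signal processing. arXiv:2612.21570, 2026.

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2017.

N. Anari, S. Chewi, and T.-D. Vuong. Fast parallel sampling under isoperimetry. *COLT*, 2024.

G. H. M. Araújo, O. A. Krzysik, and H. De Sterck. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879, 2026.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

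J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

Y. Chen, G. Lan, and Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Mathematical Programming*, 2017.

X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Computational Optimization and Applications*, 2022.

J.-L. Lions, Y. Maday, and G. Turinici. Résolution d'EDP par un schéma en temps « pararéel ». *C. R. Acad. Sci. Paris*, 2001.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

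K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.

R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.

A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.

B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

H. Yu, S. Yang, and S. Zhu. Parallel restarted SGD with faster convergence and less communication. *AAAI*, 2019.

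J. Zhang and P. Jaillet. Multi-timescale gradient sliding for distributed optimization. Preprint, 2025.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

H. Zhou and M. Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. *ICML*, 2025.

L. Zhu, H. Lin, Y. Lu, Y. Lin, and S. Han. Delayed gradient averaging: Tolerate the communication latency for federated learning. *NeurIPS*, 2021.
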